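\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{float}

\newtheorem{theorem}{Theorem}
\newtheorem{defin}{Definition}[section]
\newtheorem{lemma}[defin]{Lemma}
\newcommand{\rem}{\medskip\noindent{\bf Remark: }}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Bin}{Bin}

\title{Best vs.\ Any:\\ How Many Test Scores Does a College Need to See?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under ``Score Choice'', a student who has taken a test several times may submit any subset of her scores. Kannan, Niu, Roth and Vohra model this policy by letting her submit only her best score. We ask when the two policies agree, and more generally how many scores a college must read to do as well as it can under Score Choice. In our model attempts are independent draws, the test has finitely many scores and monotone likelihood ratios, and each student has a private budget of attempts that is independent of her ability.

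In the two-population model of Kannan et al.\ the policies can differ sharply: in an explicit parameter range, the college's optimal Score Choice rule rejects every student who can test only once. For general budgets, we characterize exactly the budget distributions for which the best score suffices for every test, prior and increasing valuation of ability. Unless nobody can retest, all of them have infinite mean. When budgets have the discrete Pareto tail with hazard rate $\beta/n$ at every $n>\beta$, the number of scores needed is exactly $\lfloor\beta\rfloor+1$. A rule that reads only that many top scores is always optimal, and for every informative two-type test there is a prior at which no rule that reads fewer is.
\end{abstract}

\section{Introduction}
Applicants to college differ in how many times they can afford to take a standardized test. What a college learns from their scores therefore depends on which scores they must disclose. Two policies are common in the United States. One requires every score. The other, Score Choice, leaves the selection to the applicant.

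Kannan, Niu, Roth and Vohra \cite{KNRV} compare these policies in a game with two types of student and two possible scores. They regard Score Choice as equivalent to using the highest score, and so they model it by a policy called ``Report Max'', under which each student submits one score. Score Choice permits more than this. A student with three good scores can send all three, and a college can insist that she does.

It is not clear that the college gains by insisting. Three good scores are evidence of talent, but they are also evidence of many attempts. In this paper we ask how many scores the college needs to see, and when the answer is one. We find that the answer is governed by how unequally attempts are distributed.

\subsection{Our Model and Results}
A student has a type $\theta$ from a finite ordered set, with prior probability $p_\theta>0$. The College receives $v_\theta$ for admitting her, where $v_\theta$ is nondecreasing in $\theta$, and $0$ for rejecting her. The test has scores $1,\dots,d$. Each attempt by type $\theta$ independently yields score $x$ with probability $f_\theta(x)>0$. Likelihood ratios are monotone: $f_{\theta'}(x)/f_\theta(x)$ is nondecreasing in $x$ whenever $\theta<\theta'$. We call the types, prior, values and test together an \emph{instance}.

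The student also has a \emph{budget} $K\ge1$ of free attempts. It is independent of her type and hidden from the College, and its distribution is $\pi_n=\P(K=n)$. She submits a \emph{report}, which is any nonempty sub-multiset of the scores she has obtained, and she maximizes her probability of admission. An admission \emph{rule} assigns a probability of admission to every report. A rule \emph{reads $m$ scores} if it disregards (rejects) all longer reports. We write $V_\infty$ for the College's best expected payoff over all rules, and $V_m$ for its best payoff over rules that read $m$ scores. Attaining $V_\infty$ does not require commitment: it is the College's best equilibrium payoff (Lemma \ref{lem:basic}).

Write $S\preceq T$ if each score in $S$ can be matched to a distinct score in $T$ that is at least as high. A function is \emph{monotone} if it is nondecreasing in this order. A \emph{top-$m$ rule} reads $m$ scores and is deterministic and monotone on reports of length at most $m$. Facing such a rule, a student does best to submit her $m$ highest scores, or all of them if she has fewer. A top-$1$ rule is a cutoff on the best score, as in Report Max.

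Our results are as follows.
\begin{enumerate}
\item In the model of \cite{KNRV}, with High types in the minority and a single good score favorable on its own, the optimal Score Choice rule either coincides with Report Max or rejects every student who can test only once. We give the exact boundary (Theorem \ref{th:two}).
\item We give a condition on $\pi$, called $m$-dispersion, under which a top-$m$ rule is optimal in every instance (Theorem \ref{th:top}). It holds whenever $\pi_n>0$ for $n\ge m$ and the \emph{local Pareto exponent}
\[
\gamma_n=n-(n+1)\frac{\pi_{n+1}}{\pi_n}
\]
is nonincreasing on $n\ge m$.
\item For $m=1$ the condition is also necessary. Report Max is an optimal way to read Score Choice in every instance if and only if $\pi$ is $1$-dispersed (Theorem \ref{th:max}).
\item Let $\beta=\sup\{s:\E K^s<\infty\}$. If $m\le\beta$ and some students have more than $m$ attempts, then for every informative two-type test there is a prior at which $V_m=0<V_\infty$ (Theorem \ref{th:lower}).
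\end{enumerate}
The second and fourth results meet when $\P(K=n\mid K\ge n)=\beta/n$ for all $n>\beta$. For this discrete Pareto tail, the least number of scores that suffices in every instance is exactly $\lfloor\beta\rfloor+1$ (Theorem \ref{th:count}). If $\beta=1.5$, for example, no college in our model gains anything from a third score, although some students hold thousands.

The reason is selection. Take a weak student and a strong student with the same top $m$ scores. The weak student has probably used more attempts to get them. If budgets are dispersed enough, she has used so many more that her remaining scores contain, in distribution, a copy of the strong student's. A demand for further scores then favors the wrong applicant.

\subsection{Related Work}
Our starting point is \cite{KNRV}. Vigdor and Clotfelter \cite{VC} study how highest-score policies reward students who can retest. Ling, Sen and Ziani \cite{LSZ} compare the best single sitting with section-by-section superscoring, when students choose effort and have up to two attempts. We treat each sitting as one score and optimize over all admission rules.

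Score Choice is a game of verifiable disclosure \cite{Milgrom} in which the amount of evidence is uncertain \cite{Dye,Shin,Dziuda}. Glazer and Rubinstein \cite{GR} show that optimal accept-or-reject rules in such games need neither lotteries nor commitment, and Sher \cite{Sher} connects the problem to network flows. Lemma \ref{lem:basic} is a version of their results. Hart, Kremer and Perry \cite{HKP} justify selecting the receiver's best equilibrium, and Rappoport \cite{Rappoport} characterizes it for general evidence structures.

The closest model is that of Gao \cite{Gao}, whose sender holds an uncertain mass of data and may drop any part of it. In her continuum limit, weak senders drop observations to imitate strong ones, and the experiment matters only through its largest likelihood ratios. We use the same idea of imitation. In that limit each report is a continuum of observations, whereas our question concerns short reports drawn from finite samples.

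Reports of limited length selected from a larger sample are studied by Fishman and Hagerty \cite{FH}, Zhang, Cheng and Conitzer \cite{ZCC}, and Farina et al.\ \cite{Farina}. Di Tillio, Ottaviani and S{\o}rensen \cite{DOS} determine from the shape of the noise when the highest observations are more informative than randomly chosen ones. We compare the highest observations with unrestricted disclosure, and our conditions do not involve the noise. To our knowledge, earlier work does not identify the sample-size distributions for which a limit on report length costs the receiver nothing.

The distribution with hazard rate $\beta/n$ for $\beta<1$ is due to Sibuya \cite{Sibuya}; see \cite{KP} for its generalizations and their behavior under thinning. Our proofs also use the shifting technique of Erd\H{o}s, Ko and Rado \cite{EKR}, and the device of matching two rules at a marginal type, from Karlin and Rubin \cite{KR}.

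\section{Reporting Any Subset of Scores}\label{sec:any}
Since scores can be withheld, a student loses nothing by using her whole budget. Her \emph{transcript} $T$ is the multiset of all $K$ scores. Under a rule $a$ she is admitted with probability $u(T)=\max_{\emptyset\ne S\subseteq T}a(S)$. The functions $u$ that arise are exactly the $[0,1]$-valued functions that are nondecreasing under inclusion. Writing $\omega_\theta=p_\theta v_\theta$, the College's payoff is
\[
\Pi(u)=\sum_\theta\omega_\theta\,\E_\theta u(T)=\sum_Tu(T)W(T),\qquad\text{where }W(T)=\sum_\theta\omega_\theta\P_\theta(T).
\]
A deterministic rule admits an \emph{up-set}, that is, a family of transcripts closed under adding scores. We identify an up-set with its indicator function.

Changing each $f_\theta$ by at most $\varepsilon$ in total variation changes $\Pi(u)$ by at most $\sum_\theta|\omega_\theta|\,\E\min\{1,K\varepsilon\}$, whatever $u$ is. Hence the best payoff over any fixed class of rules is continuous in the test.

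\begin{lemma}[cf.\ \cite{GR,Sher}]\label{lem:basic}
The values $V_m$ and $V_\infty$ are attained by deterministic rules. In the game without commitment, $V_\infty$ is the College's largest Bayes--Nash equilibrium payoff.
\end{lemma}
\begin{proof}
We have $\Pi(u)=\int_0^1\Pi(\{u>t\})\,dt$, and $\{u>t\}$ is the up-set generated by the reports in $\{a>t\}$. So deterministic rules suffice. Only finitely many of them read $m$ scores. The family of all up-sets is compact under pointwise convergence, and $\Pi$ is continuous on it because $\sum_T|W(T)|<\infty$. Thus an optimal up-set $U$ exists. No equilibrium pays more than $\Pi(U)$, since in equilibrium students best respond to some rule.

Call a transcript positive or negative according to the sign of $W$. Let $\mathcal N\subseteq U$ be a set of negative transcripts. Deleting all their sub-multisets from $U$ leaves an up-set, and cannot raise the payoff. So the positive transcripts of $U$ that are contained in members of $\mathcal N$ have total weight at least $\sum_{T\in\mathcal N}|W(T)|$. By the weighted form of Hall's theorem, the students holding negative transcripts in $U$ can be assigned positive sub-reports in $U$ so that every report in $U$ keeps nonnegative weight.\footnote{The finite theorem extends to this countable setting: apply it to finitely many sources, grouping sinks with the same neighbors, and take a subsequential limit. Summability of $|W|$ justifies the limit.} Symmetrically, adding all supersets of a set of positive transcripts to $U$ cannot raise the payoff. So each positive transcript outside $U$ can be pooled with students holding negative supersets outside $U$, until its weight is zero. Everyone else reports her full transcript. Admitting exactly $U$ is then a best response, and no student can do better.
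\end{proof}

\section{Comparisons with Two Categories}\label{sec:two}
We begin with the model of \cite{KNRV}, and write $\bar x=1-x$. A student is High (value $1$) with probability $p$ and Low (value $-1$) otherwise. Scores are $A$ or $B$. A High student gets an $A$ with probability $\alpha\in(\frac12,1)$, and a Low student with probability $\bar\alpha$. A fraction $\phi\in(0,1)$ of students, Category 1, have one attempt. The rest, Category 2, have $k\ge2$.

Admitting the Category 2 students who have exactly $j$ scores of $A$ contributes $\bar\phi\,b_j$ to the payoff, where
\[
b_j=\binom kj\left(p\,\alpha^j\bar\alpha^{k-j}-\bar p\,\bar\alpha^j\alpha^{k-j}\right).
\]
Let $\Delta_k=\sum_{j=1}^k\max\{-b_j,0\}$. It measures the loss from unwanted students who can show at least one $A$.

\begin{theorem}\label{th:two}
Let $p\in(\bar\alpha,\frac12)$. If $\phi(p-\bar\alpha)\ge\bar\phi\Delta_k$, it is optimal under Score Choice to admit exactly the students with an $A$. If $\phi(p-\bar\alpha)<\bar\phi\Delta_k$, every optimal rule rejects every Category 1 student.
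\end{theorem}
\begin{proof}
Classify up-sets by the single scores they admit.
\begin{enumerate}
\item If a single $B$ is admitted, then in each category the admitted students are either everyone or everyone with a $B$. Both groups have negative value because $p<\frac12$.
\item If only a single $A$ is admitted, then so is everyone with an $A$. As $b_0<0$, the best payoff is $M=\phi(p-\bar\alpha)+\bar\phi\sum_{j\ge1}b_j$.
\item If no single score is admitted, the College can admit any chosen family of length-$k$ reports. The best payoff is $\bar\phi\sum_{j\ge1}\max\{b_j,0\}\ge0$.
\end{enumerate}
The third payoff minus the second is $\bar\phi\Delta_k-\phi(p-\bar\alpha)$. This proves the theorem for deterministic rules. It extends to randomized rules because almost every level set of an optimal rule is optimal.
\end{proof}

The second case of the theorem overlaps the range in which Report Max works, whatever $\alpha$, $\phi$ and $k$ are. The separating equilibrium of \cite{KNRV} has payoff $M$, and it first exists at the prior $\hat p_k\in(\bar\alpha,\frac12)$ at which $M=0$. There $b_k>0$, so Score Choice excludes Category 1 on an interval of priors above $\hat p_k$. Table \ref{tab:ex} gives an example.

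\begin{table}[H]
\centering
\begin{tabular}{|l|c|c|c|c|c|}\hline
 & $(1,H)$ & $(2,H)$ & $(1,L)$ & $(2,L)$ & Payoff\\ \hline
Report Max (one $A$ required) & $0.7$ & $0.973$ & $0.3$ & $0.657$ & $0.0475$\\ \hline
Score Choice (two $A$'s required) & $0$ & $0.784$ & $0$ & $0.216$ & $0.092$\\ \hline
\end{tabular}
\caption{\label{tab:ex}Admission probabilities by category and type, for $p=0.4$, $\alpha=0.7$, $\phi=0.5$, $k=3$}
\end{table}

\rem For $p\in[\hat p_k,\frac12)$ the Report Max outcome remains an equilibrium outcome under Score Choice, provided that nobody submits a second score. Theorem \ref{th:two} concerns the equilibrium that the College prefers, which is also what it obtains by announcing its requirements.

\section{The General Case: Arbitrary Tests and Budgets}\label{sec:general}
We now allow any instance and any budget distribution. Let $G(z)=\sum_n\pi_nz^n$, and fix $m$ with $\P(K\ge m)>0$. For $z\in(0,1)$ define a random variable $Z_z$ by
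\begin{equation}\label{eq:Z}
\P(Z_z=j)=\frac{(m+j)!}{j!}\cdot\frac{\pi_{m+j}\,z^j}{G^{(m)}(z)},\qquad j=0,1,2,\dots
\end{equation}
We will see that $Z_z$ is the number of further scores held by a student whose $m$th highest score lies at quantile $z$ of her own score distribution. It has exponential tails, and it is stochastically increasing in $z$.

\begin{defin}
The distribution $\pi$ is \emph{$m$-dispersed} if $\P(K\ge m)>0$ and, for all $z\in(0,1)$ and $j\ge1$,
\[
D_j(z):=(1-z)\Cov\big(Z_z,\mathbf 1\{Z_z\ge j\}\big)-j\,\P(Z_z=j)\ \ge\ 0 .
\]
\end{defin}

The next lemma gives the meaning of this condition and a way to check it. We write $\le_{\rm st}$ for first-order stochastic dominance.

\begin{lemma}\label{lem:thin}
Suppose that $\P(K\ge m)>0$.
\begin{enumerate}
\item The distribution $\pi$ is $m$-dispersed if and only if, for all $0<z<w<1$,
\begin{equation}\label{eq:thin}
Z_z\le_{\rm st}\Bin(Z_w,\xi),\qquad\text{where }\xi=\frac{z(1-w)}{w(1-z)}.
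\end{equation}
\item If $\pi_n>0$ for all $n\ge m$, then $D_j(z)=-z\Cov(\gamma_{m+Z_z},\mathbf 1\{Z_z\ge j\})$. In particular, $\pi$ is $m$-dispersed if in addition $\gamma_n$ is nonincreasing on $n\ge m$.
\end{enumerate}
\end{lemma}
\begin{proof}
For the first part, fix $z$ and $j\ge1$, and let $h_\xi(i)=\P(\Bin(i,\xi)\ge j)$. Then
\[
\xi\,\partial_\xi h_\xi(i)=i\,\big(h_\xi(i)-h_\xi(i-1)\big),
\]
since both sides equal $i\xi\,\P(\Bin(i-1,\xi)=j-1)$. For fixed bounded $h$, (\ref{eq:Z}) gives $\frac{d}{dw}\E h(Z_w)=\Cov(Z_w,h(Z_w))/w$. Put $s=\log\frac w{1-w}$, so that $dw/ds=w(1-w)$ and $d\xi/ds=-\xi$. For $w\ge z$ we obtain
\begin{align*}
\frac d{ds}\,\E h_\xi(Z_w)&=(1-w)\Cov\big(Z_w,h_\xi(Z_w)\big)-\E\big[Z_w\big(h_\xi(Z_w)-h_\xi(Z_w-1)\big)\big]\\
&=\sum_{i\ge1}\big(h_\xi(i)-h_\xi(i-1)\big)D_i(w).
\end{align*}
At $w=z$ we have $\xi=1$ and $\E h_\xi(Z_w)=\P(Z_z\ge j)$. If every $D_i$ is nonnegative, so is the derivative, and (\ref{eq:thin}) follows. Conversely, the right derivative at $w=z$ equals $D_j(z)$, so (\ref{eq:thin}) forces $D_j(z)\ge0$.

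For the second part, write $Z=Z_z$. By (\ref{eq:Z}), $(i+1)\P(Z=i+1)=z(i+m-\gamma_{m+i})\P(Z=i)$. Summing over $i\ge j$ gives
\[
(1-z)\,\E[Z\mathbf 1\{Z\ge j\}]-j\,\P(Z=j)=z\,\E[(m-\gamma_{m+Z})\mathbf 1\{Z\ge j\}].
\]
Subtracting $\P(Z\ge j)$ times the same identity for $j=0$ yields the formula. Finally, a nonincreasing and a nondecreasing function of $Z$ have nonpositive covariance.
\end{proof}

\subsection{Report the Top $m$ Scores}
A general rule need not favor higher scores. It might accept a rare middling score and reject a common high one. We first show that the College gains nothing from such rules.

\begin{lemma}\label{lem:mono}
For every instance and every budget distribution, $V_\infty$ is the supremum of $\Pi(u)$ over monotone $u$.
\end{lemma}
\begin{proof}
Choose a \emph{marginal type} $\theta_0$, with $\omega_\theta\le0$ for $\theta<\theta_0$ and $\omega_\theta\ge0$ for $\theta>\theta_0$. By continuity we may assume that $f_{\theta_0}$ is rational. Indeed, for a nearby rational distribution $q$, multiplying every $f_\theta$ by $q/f_{\theta_0}$ and normalizing preserves monotone likelihood ratios.

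Let $N$ be a multiple of all the denominators. Split score $x$ into $Nf_{\theta_0}(x)$ cells, and number the cells $1,\dots,N$ in order of score. Assign each score in a transcript independently to a uniformly random one of its cells. Type $\theta$ then draws cell $i$ with probability $\ell_\theta(i)/N$, where $\ell_\theta=f_\theta/f_{\theta_0}$. This ratio is nondecreasing for $\theta>\theta_0$ and nonincreasing for $\theta<\theta_0$. A nonempty set $A$ of distinct cells has weight
\[
\widetilde W(A)=\pi_{|A|}\,|A|!\,N^{-|A|}\sum_\theta\omega_\theta\prod_{i\in A}\ell_\theta(i),
\]
and this does not decrease when an element of $A$ is replaced by a larger one. Transcripts with a repeated cell have total absolute weight at most
\[
\varepsilon_N=\sum_\theta|\omega_\theta|\,\E\min\{1,K^2\max_i\ell_\theta(i)/N\},
\]
which tends to $0$ as $N$ grows.

Let $U$ be an optimal up-set. Let $g(A)=1$ if the scores of $A$ form a transcript in $U$, and $g(A)=0$ otherwise. Then $\sum_Ag(A)\widetilde W(A)\ge V_\infty-\varepsilon_N$. For cells $i<j$, let $\sigma$ exchange $i$ and $j$, and define the \emph{shift}
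\[
g'(A)=\begin{cases}\max\{g(A),g(\sigma A)\}&\text{if }j\in A,\\ \min\{g(A),g(\sigma A)\}&\text{if }j\notin A.\end{cases}
\]
The maximum and the minimum are both nondecreasing under inclusion, and the minimum is the smaller. So $g'$ is nondecreasing under inclusion as well. The shift only replaces $i$ by $j$ in some accepted sets, so it does not lower the total weight. A shift that changes $g$ raises $\sum_Ag(A)\sum_{i\in A}i$. Hence finitely many shifts lead to an accepted family $\mathcal A$ that no shift changes.

The family $\mathcal A$ is closed under adding a cell, and under replacing a cell by a larger unused one. If $B$ is a set of distinct cells and $A\preceq B$ for some $A\in\mathcal A$, it follows that $B\in\mathcal A$: raise the elements of $A$ to the top elements of $B$, largest first, and then add the rest.

Let $u(T)$ be the probability that the random multiset of cells assigned to $T$ dominates, in the order $\preceq$, some member of $\mathcal A$. This function is monotone, because matched equal scores can be given the same cell, and higher scores have higher cells. When no cell repeats, the event defining $u$ is membership in $\mathcal A$. Therefore $\Pi(u)\ge\sum_{A\in\mathcal A}\widetilde W(A)-\varepsilon_N\ge V_\infty-2\varepsilon_N$.
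\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:top}
If $\pi$ is $m$-dispersed, then in every instance some top-$m$ rule attains $V_\infty$.
\end{theorem}
\begin{proof}
Fix a monotone $u$. Let $\tau(T)$ consist of the $m$ highest scores of $T$, or all of $T$ if $|T|<m$. Define
\[
c_\theta(t)=\E_\theta[u(T)\mid\tau(T)=t]\quad\text{if }|t|=m,\qquad c_\theta(t)=u(t)\quad\text{if }|t|<m.
\]
We will show that $c_\theta(t)$ is monotone in $t$ and \emph{nonincreasing} in $\theta$. For the marginal type $\theta_0$, this gives
\[
\Pi(u)=\sum_\theta\omega_\theta\,\E_\theta c_\theta(\tau(T))\ \le\ \sum_\theta\omega_\theta\,\E_\theta c_{\theta_0}(\tau(T)).
\]
The right side is an average of the payoffs of the top-$m$ rules given by the level sets of $c_{\theta_0}$. There are finitely many top-$m$ rules, so the theorem then follows from Lemma \ref{lem:mono}.

\medskip\noindent\textbf{Step 1: The remaining scores.}
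Break ties by replacing each score $x$ with an independent uniform point of $(x-1,x)$. These points have density $f_\theta(\lceil y\rceil)$ on $(0,d)$; let $F_\theta$ be their distribution function. The joint density that $K=m+j$ and the top points are $y_1>\dots>y_m$ is
\begin{equation}\label{eq:joint}
\pi_{m+j}\,\frac{(m+j)!}{j!}\,F_\theta(y_m)^j\prod_{i=1}^mf_\theta(\lceil y_i\rceil).
\end{equation}
Given the top points, with $y_m=y$, the remaining points are therefore $Z_{F_\theta(y)}$ independent draws from $F_\theta$ conditioned to lie below $y$. Let $R_\theta(y)$ be the multiset of their scores.

Suppose that $|t|=m$, and that the lowest score in $t$ is $x$ and occurs $e$ times. Sum (\ref{eq:joint}) over $j$ and integrate out $y_1,\dots,y_{m-1}$. Given $\tau(T)=t$, the point $y_m$ has density
\begin{equation}\label{eq:nu}
\nu_{\theta,t}(y)\ \propto\ (x-y)^{e-1}\,G^{(m)}(F_\theta(y)),\qquad x-1<y<x.
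\end{equation}
Hence
\[
c_\theta(t)=\int g_\theta(t,y)\,\nu_{\theta,t}(y)\,dy,\qquad\text{where }g_\theta(t,y)=\E\,u\big(t\cup R_\theta(y)\big)
\]
and the union is one of multisets. The function $g_\theta$ is monotone in $t$. It is also nondecreasing in $y$, because the number of remaining points and the law of each both increase stochastically with $y$.

\medskip\noindent\textbf{Step 2: Monotonicity in $t$.}
Let $t\preceq t'$. If $|t|<m$, then $c_\theta(t)=u(t)\le u(t')\le c_\theta(t')$. Otherwise both have length $m$. Either $t'$ has a higher lowest score, or it has the same lowest score with no greater multiplicity. In both cases (\ref{eq:nu}) shows that $\nu_{\theta,t}\le_{\rm st}\nu_{\theta,t'}$. Therefore $c_\theta(t)\le c_\theta(t')$.

\medskip\noindent\textbf{Step 3: A lower type can imitate a higher type.}
Take any two types $L<H$, a score $x$, and $y\in(x-1,x)$. Put $z=F_H(y)$, $w=F_L(y)$ and $\lambda=f_H(x)/f_L(x)$. Monotone likelihood ratios give $z\le w$ and $1-z\ge\lambda(1-w)$.

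Keep each score $x'$ in $R_L(y)$ independently with probability $f_H(x')/(\lambda f_L(x'))$, which is at most $1$ because $x'\le x$. A kept score has the law of one draw in $R_H(y)$. Each draw is kept with overall probability
\[
\xi'=\frac z{\lambda w}\ \ge\ \frac{z(1-w)}{w(1-z)}.
\]
By Lemma \ref{lem:thin}, or trivially if $z=w$,
\begin{equation}\label{eq:imit}
Z_z\le_{\rm st}\Bin(Z_w,\xi').
\end{equation}
So there is a coupling in which $R_H(y)\subseteq R_L(y)$, and thus $g_H(t,y)\le g_L(t,y)$.

\medskip\noindent\textbf{Step 4: Monotonicity in the type.}
Taking means in (\ref{eq:imit}) gives $f_H(x)\,\E Z_z/z\le f_L(x)\,\E Z_w/w$. Since $\E Z_z/z=G^{(m+1)}(z)/G^{(m)}(z)$, this says that
\[
\frac d{dy}\log G^{(m)}(F_H(y))\le\frac d{dy}\log G^{(m)}(F_L(y)).
\]
By (\ref{eq:nu}), the ratio $\nu_{H,t}/\nu_{L,t}$ is nonincreasing, so $\nu_{H,t}\le_{\rm st}\nu_{L,t}$. For $|t|=m$ we conclude that
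\[
c_H(t)\le\int g_L(t,y)\,\nu_{H,t}(y)\,dy\le\int g_L(t,y)\,\nu_{L,t}(y)\,dy=c_L(t).
\]
For $|t|<m$, the value $c_\theta(t)$ does not depend on the type. This completes the proof.
\end{proof}

\subsection{Report Max}
For a single score the condition is exact. The following theorem identifies all the budget distributions for which Score Choice can always be replaced by Report Max.

\begin{theorem}\label{th:max}
For any budget distribution $\pi$, the following are equivalent.
\begin{enumerate}
\item In every instance, some cutoff on the best score is optimal under Score Choice.
\item In every instance, $V_1=V_\infty$.
\item The distribution $\pi$ is $1$-dispersed.
\end{enumerate}
\end{theorem}
\begin{proof}
The third statement implies the first by Theorem \ref{th:top}, and the first implies the second. Suppose that the third fails. By Lemma \ref{lem:thin} with $m=1$, there are $z<w$ and $j\ge1$ such that
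\begin{equation}\label{eq:fail}
\P(Z_z\ge j)>\P(\Bin(Z_w,\xi)\ge j),
\end{equation}
with $\xi\in(0,1)$ as in (\ref{eq:thin}). Put $r=(1-w)/(1-z)$, so that $1-r+rz=w$ and $rz/w=\xi$. For small $\eta>0$, consider four types $L'<L<H<H'$ and the test in Table \ref{tab:test}. All $2\times2$ minors of this matrix are nonnegative. We remove the zero entries at the end.

\begin{table}[H]
\centering
\begin{tabular}{|c|c|c|c|c|}\hline
Type / Score & $1$ & $2$ & $3$ & $4$\\ \hline
$L'$ & $1-\xi$ & $\xi$ & $0$ & $0$\\ \hline
$L$ & $1-r$ & $rz$ & $r\eta$ & $r(1-z-\eta)$\\ \hline
$H$ & $0$ & $z$ & $\eta$ & $1-z-\eta$\\ \hline
$H'$ & $0$ & $0$ & $0$ & $1$\\ \hline
\end{tabular}
\caption{\label{tab:test}A test for which one score is not enough}
\end{table}

Let $E$ be the event that the best score is $3$. Let $E_j\subseteq E$ be the event that, in addition, at least $j$ scores equal $2$. For type $H$, the conditional probability given $E$ of exactly $i$ scores of $2$ is
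\[
\frac{\sum_{n\ge1}\pi_{i+n}\binom{i+n}{n}z^i\eta^n}{G(z+\eta)-G(z)},
\]
which tends to $\P(Z_z=i)$ as $\eta\to0$. For type $L$, the same calculation shows that the number of scores below $3$ converges in law to $Z_w$, and each of them is a $2$ with probability $\xi$. By (\ref{eq:fail}) we can fix $\eta$ so that $\P_H(E_j\mid E)>\P_L(E_j\mid E)$.

Give $L'$ and $L$ the value $-1$, and $H$ and $H'$ the value $1$. Choose the prior so that, up to a common positive factor,
\[
\omega_{L'}=-C,\qquad\omega_L=-1/\P_L(E),\qquad\omega_H=1/\P_H(E),\qquad\omega_{H'}=C.
\]
A deterministic rule that reads one score is a set $S$ of accepted scores. The sets $\{4\}$ and $\{3,4\}$ have the same payoff $\Pi_0\ge C+\omega_L$. If $4\notin S$, the payoff is at most $\omega_H$. If $S$ contains $1$ or $2$, the payoff is at most $C(1-\min\{\xi,1-\xi\})+\omega_H$. So $V_1=\Pi_0$ when $C$ is large. But the rule that accepts either a $4$, or a $3$ together with $j$ scores of $2$, has payoff
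\[
\Pi_0+\P_H(E_j\mid E)-\P_L(E_j\mid E)>V_1.
\]

Finally, pass each score $x$ through the Markov kernel $Q(x,x')\propto\varepsilon^{(x-x')^2}$, where $0<\varepsilon<1$. All probabilities become positive. The $2\times2$ minors of $Q$ are positive, so by the Cauchy--Binet formula the new test has monotone likelihood ratios. By continuity, $V_1<V_\infty$ still holds for small $\varepsilon$.
\end{proof}

\rem Suppose that Category 1 students have one attempt, and that Category 2 students draw their budgets from Sibuya's distribution, with hazard rate $\beta/n$ for some $\beta\in(0,1)$. Then $\gamma_1\ge\beta=\gamma_2=\gamma_3=\cdots$. So Report Max is optimal under Score Choice in every instance, whatever the sizes of the two categories.

\subsection{Comparisons}
We now show when $m$ scores are too few. Recall that $\beta=\sup\{s:\E K^s<\infty\}$, which may be infinite. If $\Lambda$ is the largest likelihood ratio of one score, then a report of $m$ scores multiplies the odds by less than $\Lambda^m$. When $m\le\beta$, some longer report does better.

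\begin{theorem}\label{th:lower}
Suppose that $m\le\beta$ and $\P(K>m)>0$. Take two types with values $-1$ and $1$, and any test with $f_L\ne f_H$. Then there is a prior probability $p<\frac12$ of the High type at which $V_m=0<V_\infty$.
\end{theorem}
\begin{proof}
Let $\Lambda=f_H(d)/f_L(d)>1$. We can write $f_L=\Lambda^{-1}f_H+(1-\Lambda^{-1})q$ for a distribution $q$ with $q(d)=0$. So a Low transcript can be produced from a High one by keeping each score with probability $1/\Lambda$, and otherwise redrawing it from $q$.

\medskip\noindent\textbf{Step 1: Short reports.}
Let $U$ be a nonempty up-set generated by reports of length at most $m$. If the High transcript contains such a report, the Low transcript does too with conditional probability at least $\Lambda^{-m}$. Because $\P(K>m)>0$, with positive probability the High transcript contains such a report and a spare copy of one of its scores. The conditional probability is then strictly larger. Hence $\P_H(U)<\Lambda^m\P_L(U)$. There are finitely many such $U$, so
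\[
\rho:=\max_U\frac{\P_H(U)}{\P_L(U)}<\Lambda^s\qquad\text{for some }s\in(0,m).
\]
Also $\rho\ge1$, since one such $U$ admits everyone.

\medskip\noindent\textbf{Step 2: Long reports.}
Let $J_\theta$ count the scores equal to $d$. In the coupling, $J_L=\Bin(J_H,1/\Lambda)$. Define
\[
h(i)=0\quad\text{for }i<m,\qquad h(i)=\prod_{n=m+1}^i\frac n{n-s}\quad\text{for }i\ge m.
\]
Then $h$ is nondecreasing, $h(i)=O(i^s)$, and $i(h(i)-h(i-1))\ge s\,h(i)$ for all $i\ge0$. For $B\sim\Bin(i,\xi)$,
\[
\xi\frac d{d\xi}\E h(B)=\E\big[B(h(B)-h(B-1))\big]\ge s\,\E h(B).
\]
So $\xi^{-s}\E h(B)$ is nondecreasing in $\xi$, and $\E h(\Bin(i,1/\Lambda))\le\Lambda^{-s}h(i)$. It follows that $\E h(J_H)\ge\Lambda^s\,\E h(J_L)$. Both sides are positive, and they are finite because $s<\beta$. As $h$ is a nonnegative combination of the indicators $\mathbf 1\{i\ge j\}$ with $j\ge m$, some such $j$ satisfies
\[
\P(J_H\ge j)\ge\Lambda^s\,\P(J_L\ge j)>0.
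\]

Now choose $p$ with $\rho<(1-p)/p<\Lambda^s$. No rule that reads $m$ scores has positive payoff, while the rule that requires $j$ scores of $d$ does.
\end{proof}

In particular, if budgets have finite mean and anyone can retest, then for every informative two-type test Report Max falls short of Score Choice at some prior. Combining the upper and lower bounds gives the count announced in the introduction.

\begin{theorem}\label{th:count}
Let $m^*(\pi)$ be the least $m$ such that $V_m=V_\infty$ in every instance, or $\infty$ if there is none.
\begin{enumerate}
\item If the largest possible budget is $k<\infty$, then $m^*(\pi)=k$.
\item If budgets are unbounded, then $m^*(\pi)\ge\lfloor\beta\rfloor+1$ when $\beta<\infty$, and $m^*(\pi)=\infty$ when $\beta=\infty$.
\item If $\beta<\infty$, and on the integers $n>\beta$ we have $\pi_n>0$ and $\gamma_n$ nonincreasing, then
\[
m^*(\pi)=\lfloor\beta\rfloor+1,
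\]
and a top-$m^*(\pi)$ rule is optimal in every instance.
\end{enumerate}
The third part applies, for any $\beta\in(0,\infty)$, to every unbounded distribution with $\P(K=n\mid K\ge n)=\beta/n$ for all $n>\beta$, whatever the probabilities of smaller budgets.
\end{theorem}
\begin{proof}
The lower bounds are Theorem \ref{th:lower}. In the first part no report is longer than $k$, so $V_k=V_\infty$. The upper bound in the third part follows from Lemma \ref{lem:thin} and Theorem \ref{th:top}. For the stated hazard rate, $\P(K\ge n+1)=(1-\beta/n)\P(K\ge n)$ when $n>\beta$. So $\P(K\ge n)$ is of order $n^{-\beta}$, and $\beta$ is indeed the supremum of the finite moments' orders. Moreover $\pi_{n+1}/\pi_n=(n-\beta)/(n+1)$, so $\gamma_n=\beta$ for all $n>\beta$.
\end{proof}

\rem As an illustration, take $\pi_n=1/(n(n-1))$ for $n\ge2$, so that $\beta=1$. A student who gets an $A$ with probability $q$ per attempt holds at least one $A$ with probability $q(1+\log\frac1q)$. For $j\ge2$, she holds at least $j$ with probability $q/(j-1)$. A second $A$ thus raises the likelihood ratio between two types to $q_H/q_L$, and further $A$'s leave it unchanged.

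\section{Discussion}
Letting students choose which scores to send is a different policy from using their best score. With the two categories of \cite{KNRV}, a college that is free to ask for several good scores may do so, and it then excludes every student who can test only once. In that parameter range, a limit of one score protects these students whenever Report Max admits anyone. With sufficiently dispersed budgets, a limit of $m$ scores costs the College nothing.

Unbounded budgets are an idealization, and they may suit repeated benchmark runs or experiments better than the SAT. The exact count $\lfloor\beta\rfloor+1$ also uses the shape of the tail as well as its exponent. For a tail whose local exponent increases to $\beta$, we have proved only the lower bound. There is a simple form of robustness: if $\pi$ is within $\delta$ in total variation of an $m$-dispersed distribution, each rule's payoff moves by at most $\delta\sum_\theta|\omega_\theta|$, so $V_\infty-V_m\le2\delta\sum_\theta|\omega_\theta|$. Two questions remain open. We do not have a necessary and sufficient condition for $m\ge2$. And our proof of necessity for $m=1$ uses four types, so a weaker condition may suffice when there are only two.

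\end{document}
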